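# A Two-Run Weak Derivative Estimator Dominates Infinitesimal Perturbation Analysis in Models with a Likelihood Ratio Estimator

Claude

*Autonomous unpublished manuscript*

## Abstract

We compare the Infinitesimal Perturbation Analysis (IPA) estimator with estimators that use only values of the payoff. Suppose that a scalar parameter acts through an input vector with a density, an integrable pathwise derivative and an integrable score, and that the IPA and Likelihood Ratio (LR) estimators are unbiased for smooth test payoffs. We construct a finite difference of two runs, with a random step, that is a conditional expectation of the IPA estimator. One construction serves all locally Lipschitz payoffs with an integrable IPA estimator, so its variance is never larger on them. It remains unbiased for discontinuous payoffs whenever the LR estimator is. For $k$ parameters, $k+1$ runs dominate IPA coordinate by coordinate, and in location models $k$ runs cannot. We also characterize the two-run difference estimators that are admissible in convex order. For a European option's Delta, with a log return independent of the initial price, two runs reduce the IPA variance by a factor of at least two if that return has a continuous log-concave density, and at least three in the Black–Scholes model.

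**Keywords:** Stochastic Gradient, Infinitesimal Perturbation Analysis, Weak Derivative, Variance Comparison, Admissibility, Option Delta

## 1. Introduction

Users of a simulation model of a queue, a production line or a financial portfolio usually need to know how its expected performance responds to a change in a parameter. With $Y(\theta)$ the random performance, the task is to estimate the derivative of $\alpha(\theta):=\mathbb E[Y(\theta)]$ without bias and with small variance.

Three families of unbiased estimators are in common use. The infinitesimal perturbation analysis (IPA) estimator differentiates the sample path. The likelihood ratio (LR) estimator multiplies the payoff by the score of the input density. The weak derivative estimator of Pflug [4] writes the derivative of the input law as a difference of two measures, and subtracts the payoffs of two runs. See [5, 6] for surveys.

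The usual advice is to prefer IPA when it applies [3]. Cui et al. [2] gave sufficient conditions for IPA to have smaller variance than LR, along with counterexamples. Cui, Liu and Wang [1] weakened these conditions and established the advantage of IPA for the Delta of calls in a large class of models. They closed by asking how IPA compares with other unbiased estimators. For weak derivatives, the closest result we know is that of Heidergott, Vázquez-Abad and Volk-Makarewicz [7]. Their coupled estimator outperforms IPA for a one-dimensional Gaussian input and a class of test functions. The examples in [5, 6] suggest that, in general, the ranking depends on the payoff.

We show that this dependence disappears once the weak derivative is chosen suitably. Whenever IPA and LR both exist in the sense of Assumption 1 below, one two-run weak derivative estimator is a conditional expectation of IPA for all locally Lipschitz payoffs with an integrable IPA estimator. No convexity of the payoff and no shape condition on the density is required. The number of runs stays at two however many inputs depend on the parameter. We then find the exact number of runs needed for several parameters, and determine which two-run differences cannot be improved further.

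Our starting point is the description of IPA by a probability flow [8, 9]. We split this flow into curves by a theorem of Smirnov [10, 11, 12], and average IPA along each curve. For a shifted uniform input, this is the familiar identity between an averaged derivative and a boundary term, as used in [13]. Random weights have entered weak derivatives before through importance sampling [14]. Here the weight is the reciprocal of the time needed to traverse the curve.

Section 2 states the general results, Section 3 treats option Deltas, and Section 4 concludes. The proofs are in the Appendix.

## 2. General Results

Let $Y(\theta)=\varphi(X(\theta))$, where $X(\theta)\in\mathbb R^n$ collects the random inputs and the payoff $\varphi$ does not depend on $\theta$. A *run* is one evaluation of $\varphi$. Fix a scalar $\theta$, write $X=X(\theta)$ and $V=X'(\theta)$, and let $S$ be the score. The IPA and LR estimators are
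$$I_\varphi:=V\cdot\nabla\varphi(X)\qquad\text{and}\qquad L_\varphi:=\varphi(X)S(X).$$
We assume only that the two methods agree on test payoffs.

**Assumption 1.** *$X$ has a density $f$, $\mathbb E|V|+\mathbb E|S(X)|<\infty$, and $\mathbb E[I_\varphi]=\mathbb E[L_\varphi]$ for all $\varphi\in C_c^\infty(\mathbb R^n)$.*

Put
$$v(x):=\mathbb E[V\mid X=x],\qquad \nu^\pm(dx):=S^\pm(x)f(x)\,dx,\qquad \nu:=\nu^+-\nu^-,$$
where $S^\pm:=\max\{\pm S,0\}$. Letting $\varphi$ approach $1$ through cutoffs shows that $\nu(\mathbb R^n)=0$.

We call $\varphi$ *regular* if it is locally Lipschitz and $\mathbb E|I_\varphi|<\infty$. For integrable random variables, $A\leqslant_{\rm cx}B$ means that $\mathbb E[\Phi(A)]\leqslant\mathbb E[\Phi(B)]$ for every convex $\Phi$. It implies equal means and $\mathrm{Var}(A)\leqslant\mathrm{Var}(B)$.

The main tool is a probabilistic form of Smirnov's theorem.

**Lemma 1.** *Let $Z$ have a density on $\mathbb R^N$, and let $b$ be a Borel vector field with $\mathbb E|b(Z)|<\infty$. Suppose that $\mathbb E[b(Z)\cdot\nabla\psi(Z)]=\int\psi\,d\beta$ for all $\psi\in C_c^\infty$, where $\beta$ is a finite signed measure.*

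*From $Z$ and an independent randomization one can construct a time $\tau$ and a random element $\Gamma$. The latter is either a symbol $\dagger$ or an absolutely continuous curve on $[0,T]$, with $0<T<\infty$ and $\Gamma'=b(\Gamma)$ a.e. With $1/T:=0$ on $\{\Gamma=\dagger\}$, the following hold.*

*(i) On $\{\Gamma\ne\dagger\}$, $Z=\Gamma(\tau)$, and $\tau$ is uniform on $[0,T]$ given $\Gamma$.*

*(ii) If $\psi$ is locally Lipschitz and $b(Z)\cdot\nabla\psi(Z)$ is integrable, then*
$$\mathbb E[b(Z)\cdot\nabla\psi(Z)\mid\Gamma]=\frac{\psi(\Gamma(T))-\psi(\Gamma(0))}{T}.$$

*(iii) $\mathbb E[\delta_{\Gamma(T)}/T]=\beta^+$ and $\mathbb E[\delta_{\Gamma(0)}/T]=\beta^-$.*

*In place of (iii), one may instead require that $b(Z)=0$ on $\{\Gamma=\dagger\}$.*

We apply the lemma to $X$ together with one extra coordinate, which prevents the curves from being too short. This gives our main result.

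**Theorem 1.** *Under Assumption 1, an extension of the probability space carries a $\sigma$-field $\mathcal G$, random points $X^-,X^+$ and a weight $w\geqslant0$, none of which depends on the payoff, such that*
$$W_\varphi:=w\,\big(\varphi(X^+)-\varphi(X^-)\big)$$
*has the following properties.*

*(a) For every regular $\varphi$, $W_\varphi=\mathbb E[I_\varphi\mid\mathcal G]$. Hence*
$$W_\varphi\leqslant_{\rm cx}I_\varphi\qquad\text{and}\qquad\mathrm{Var}(W_\varphi)\leqslant\mathrm{Var}(I_\varphi).$$

*(b) $\mathbb E[w\,\delta_{X^\pm}]=\nu^\pm$. Hence, for every Borel $\varphi$ with $\mathbb E|L_\varphi|<\infty$,*
$$\mathbb E[W_\varphi]=\mathbb E[L_\varphi]\qquad\text{and}\qquad\mathbb E|W_\varphi|\leqslant\inf_{c\in\mathbb R}\mathbb E|L_{\varphi-c}|.$$

*(c) $w\leqslant\mathbb E[\,|S(X)|\mid\mathcal G]/\log4$. Hence, for every bounded Borel $\varphi$,*
$$\mathbb E[W_\varphi^2]\leqslant\Big(\frac{\sup\varphi-\inf\varphi}{\log 4}\Big)^2\,\mathbb E[S(X)^2].$$

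Unless $V=0$ a.s., the domination in (a) is strict for some payoffs. Indeed, $\mathbb E|W_\varphi|\leqslant\mathbb E|S(X)|$ whenever $|\varphi|\leqslant1$, while $\mathbb E|I_\varphi|$ is unbounded over the payoffs $\sin(a\cdot x)$ and $\cos(a\cdot x)$.

Parts (b) and (c) cover discontinuous payoffs, for which IPA is typically biased. The LR estimator with the midrange of $\varphi$ as baseline satisfies the bound in (c) with $2$ in place of $\log4$. The two bounds differ by a factor of less than $2.1$.

Some models, such as a uniform law with a moving endpoint, have no score, although the derivative of the law is a finite signed measure $\nu$. Lemma 1 with $Z=X$ and $b=v$ then still gives (a) and the first identity in (b).

Under mild smoothness the estimator is explicit.

**Proposition 1.** *Suppose in addition that $v$ is locally Lipschitz and $S(X)\ne0$ a.s. Let $x_t$ solve $\dot x_t=v(x_t)$ with $x_0=X$, and put $\rho_t:=\exp(-\int_0^tS(x_s)\,ds)$. Draw an independent uniform $Q$ on $(0,1)$, and let $\tau^+,\tau^-$ be the smallest positive solutions of*
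$$\int_0^{\tau^+}\rho_tS^+(x_t)\,dt=Q,\qquad\int_{-\tau^-}^0\rho_tS^-(x_t)\,dt=1-Q.\tag{1}$$
*These exist a.s., and Theorem 1 holds with*
$$W_\varphi=\frac{\varphi(x_{\tau^+})-\varphi(x_{-\tau^-})}{\tau^++\tau^-}.$$

Equation (1) involves only the input model. For example, consider a queueing network with $n$ independent exponential service times of mean $\theta$. Then $x_t=e^{t/\theta}X$ and
$$\rho_t=\exp\Big(\frac{nt}\theta-(e^{t/\theta}-1)\frac{X_1+\dots+X_n}\theta\Big).$$
Since $\rho_tS(x_t)=-\dot\rho_t$ and $\rho$ is unimodal, (1) amounts to two scalar root searches. The network is then run twice with rescaled service times. Any other independent randomness is shared by the two runs, and Theorem 1 applies conditionally on it.

Two runs also dominate the estimators that mix IPA and LR, such as the first-order localized Malliavin estimators (see [15]).

**Proposition 2.** *Under Assumption 1, let $K_\varphi:=A\varphi(X)+B\cdot\nabla\varphi(X)$, where $A$ and $B$ are integrable and $\mathbb E[K_\varphi]=\int\varphi\,d\nu$ for $\varphi\in C_c^\infty$. There are random points $X^\pm$ and weights $w^\pm$, not depending on the payoff, such that $w^+\varphi(X^+)-w^-\varphi(X^-)$ is a conditional expectation of $K_\varphi$ for every locally Lipschitz $\varphi$ that makes both terms of $K_\varphi$ integrable.*

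Now let $\theta\in\mathbb R^k$, so that $I_\varphi$ and $L_\varphi$ have coordinates $I_{\varphi,j}$ and $L_{\varphi,j}$. Theorem 1 would use $2k$ runs. The coordinates can in fact share the nominal run, and no further saving is possible in general.

**Theorem 2.** *Suppose that Assumption 1 holds for each of the $k$ parameters.*

*(a) There are random points $X^{(1)},\dots,X^{(k)}$ and nonzero, possibly infinite, random steps $h_1,\dots,h_k$, not depending on the payoff, such that*
$$D_{\varphi,j}:=\frac{\varphi(X^{(j)})-\varphi(X)}{h_j}\ \leqslant_{\rm cx}\ I_{\varphi,j},\qquad j=1,\dots,k,$$
*for every regular $\varphi$. Also, $\mathbb E[D_{\varphi,j}]=\mathbb E[L_{\varphi,j}]$ for every bounded Borel $\varphi$.*

*(b) For $2\leqslant m\leqslant k+1$, there is an estimator $\Delta$ using $m$ runs such that, for every regular $\varphi$,*
$$\mathbb E[\Delta_\varphi]=\mathbb E[I_\varphi]\qquad\text{and}\qquad\mathbb E|\Delta_\varphi|^2\leqslant C\,\mathbb E|I_\varphi|^2,\tag{2}$$
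*with $C=k/(m-1)$.*

*(c) Let $X(\theta)=\theta+X(0)$ be a location model in $\mathbb R^k$. Suppose that an estimator using at most $m$ runs, possibly adaptively and nonlinearly, satisfies (2) for all affine payoffs. Then $C(m-1)\geqslant k$. In particular, matching the total variance of IPA requires $k+1$ runs.*

A loss of order $k$ for two-point schemes is known in derivative-free optimization [16]. Theorem 2 gives the exact factor for unbiased estimation, in every location model satisfying Assumption 1.

We return to a scalar parameter and ask which two-run estimators are worth using. A *difference estimator* has the form
$$\Delta_\varphi=u\,\big(\varphi(U^+)-\varphi(U^-)\big),$$
where the triple $(u,U^-,U^+)$ does not depend on $\varphi$, $u\geqslant0$ is integrable, and $\mathbb E[\Delta_\varphi]=\int\varphi\,d\nu$ for bounded Borel $\varphi$. We set $u=0$ when $U^+=U^-$.

One estimator *dominates* another if it is smaller in convex order for every bounded Borel payoff. A difference estimator is *admissible* if it dominates every difference estimator that dominates it. It is *reduced* if $u$ is a positive function of $(U^-,U^+)$ and $S(U^-)<0<S(U^+)$ a.s. The sign condition says that $\mathbb E[u\,\delta_{U^\pm}]=\nu^\pm$. Reduced estimators are thus weighted weak derivatives built on the Hahn–Jordan decomposition.

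**Theorem 3.** *Suppose that Assumption 1 holds and $\nu\ne0$. A difference estimator is admissible if and only if it is reduced. Moreover, each of the following is dominated by a reduced difference estimator:*

*(a) any difference estimator;*

*(b) any estimator $(\varphi(X)-c)H$, where $c\in\mathbb R$, $H$ is integrable and $\mathbb E[H\mid X]=S(X)$;*

*(c) the IPA estimator, the comparison being over regular payoffs.*

Part (b) includes the LR estimator and the Malliavin weight estimators of [17], with any constant baseline. The dominating estimator depends on the estimator being improved, but not on the payoff.

## 3. On Delta Estimators for Financial Options

As in [1], let $\theta>0$ be the initial price, and let the option pay $G(\theta e^\xi)$, where $\xi$ does not depend on $\theta$. For a European option, $\xi$ is the log return. For an arithmetic Asian option, $e^\xi$ is the average price divided by $\theta$.

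Throughout this section, $\xi$ has an absolutely continuous density $p$ with an integrable derivative. Assumption 1 then holds with
$$X=\log\theta+\xi,\qquad V=1/\theta,\qquad\varphi(x)=G(e^x).$$
For the calls covered by Proposition 4 of [1], Theorem 1 extends the known comparison to
$$\mathrm{Var}(W_\varphi)\leqslant\mathrm{Var}(I_\varphi)<\mathrm{Var}(L_\varphi).$$
In this setting there is a necessary and sufficient condition for a difference estimator to improve on IPA.

**Proposition 3.** *A difference estimator satisfies $\mathrm{Var}(\Delta_\varphi)\leqslant\mathrm{Var}(I_\varphi)$ for all Lipschitz $\varphi$ if and only if $\theta u\,(U^+-U^-)=1$ a.s. In that case a uniform point of $[U^-,U^+]$ has the law of $X$, and $\Delta_\varphi\leqslant_{\rm cx}I_\varphi$ for all regular $\varphi$.*

This explains why the weight must be random. A classical weak derivative has a constant $u$. The condition then forces $X$ to have an independent uniform summand, so its characteristic function has a real zero. No infinitely divisible law has such a zero. For European options in exponential Lévy models, a constant-weight weak derivative therefore never improves on IPA for all payoffs.

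When $p$ is log-concave, a simple choice of interval gives a guaranteed gain. Draw an independent uniform $Q$, write $(\xi^-,\xi^+):=\{x:p(x)>Q\,p(\xi)\}$, and put
$$\widetilde W_\varphi:=\frac{G(\theta e^{\xi^+})-G(\theta e^{\xi^-})}{\theta\,(\xi^+-\xi^-)}.$$
The interval is the one drawn in slice sampling; see [9] for a related use in LR estimation. The factor two below is a spectral gap bound of the type proved in [18], and we include a short proof.

**Proposition 4.** *If $p$ is log-concave, $\varphi$ is locally Lipschitz and $\mathbb E[I_\varphi^2]<\infty$, then $\mathbb E[\widetilde W_\varphi]=\mathbb E[I_\varphi]$ and*
$$\mathrm{Var}(I_\varphi)\geqslant2\,\mathrm{Var}(\widetilde W_\varphi).$$
*If $\xi$ is normal with mean $\mu$ and variance $\sigma^2$, then $\mathrm{Var}(I_\varphi)\geqslant3\,\mathrm{Var}(\widetilde W_\varphi)$, and*
$$\widetilde W_\varphi=\frac{G(\theta e^{\mu+\sigma\chi})-G(\theta e^{\mu-\sigma\chi})}{2\theta\sigma\chi},$$
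*where $\chi$ has the chi distribution with three degrees of freedom. Both constants are attained.*

The gain can be much larger for a particular contract. For a Black–Scholes call with strike $\theta e^\mu$, we have $\widetilde W_\varphi=e^\mu(e^{\sigma\chi}-1)/(2\sigma\chi)$. As $\sigma\downarrow0$ with $\mu$ fixed, its variance is $O(\sigma^2)$, whereas $\mathrm{Var}(I_\varphi)\to e^{2\mu}/4$.

## 4. Conclusion and Future Work

Under Assumption 1, the pathwise derivative can be replaced by one extra run per parameter, with no bias and no increase in the variance of any coordinate. For one parameter, the IPA, LR and Malliavin weight estimators are each dominated by an admissible weak derivative.

Our comparisons count runs and leave out the cost of generating their inputs. IPA keeps a computational advantage for large $k$, since adjoint differentiation returns all coordinates at the cost of a few runs. We also do not claim that the estimator of Theorem 1 has smaller variance than LR for every payoff. Natural next questions are how to choose among admissible estimators for a given class of payoffs, and how to treat parameters that enter the payoff directly.

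## Appendix

The proofs follow the order of the statements.

**Proof of Lemma 1.** We use the following theorem of Smirnov [10]; see also [11, Proposition 3.8 and Theorem 5.1].

> Let $J$ be a finite $\mathbb R^N$-valued measure with $\int\nabla\psi\cdot dJ=\int\psi\,d\beta$ for all $\psi\in C_c^\infty$, where $\beta$ is a finite signed measure. Then there are a divergence-free finite vector measure $J_0$ and a finite measure $\eta$ on oriented rectifiable curves such that, for bounded Borel $F$,
> $$\int F\cdot dJ=\int F\cdot dJ_0+\int\Big(\int_\gamma F\cdot d\gamma\Big)\eta(d\gamma),\qquad\|J\|=\|J_0\|+\int\mathrm{length}(\gamma)\,\eta(d\gamma).\tag{3}$$
> The images of $\eta$ under the terminal and initial points are $\beta^+$ and $\beta^-$.

If the endpoint condition is dropped, one may take $J_0=0$ [12, Corollary 3.3]. In either version we may discard constant curves.

Let $M$ be the law of $Z$, let $J=bM$, and put $e=b/|b|$, with $e=0$ where $b=0$. Since $\int e\cdot dJ=\|J\|$, the two identities in (3) force $J_0=e|J_0|$. They also force $\eta$-almost every curve to have unit tangent $e(\gamma)$ at almost every point with respect to arc length. In particular, neither $|J_0|$ nor these arc-length measures charge $\{b=0\}$.

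Take $F=ge/|b|$ on $\{b\neq0\}$, with $g\geqslant0$ Borel; this is allowed by monotone convergence. We obtain
$$\int_{\{b\ne0\}}g\,dM=\int\frac g{|b|}\,d|J_0|+\int\Big(\int_\gamma\frac g{|b|}\,ds\Big)\eta(d\gamma).$$
With $g=1$, this shows that $T(\gamma):=\int_\gamma ds/|b|$ is finite for almost every $\gamma$. The time change $dt=ds/|b|$ is absolutely continuous with an a.e. positive derivative, so its inverse is absolutely continuous. In the new time, $\gamma'=b(\gamma)$ a.e., and
$$M=M_0+\int\!\!\int_0^{T(\gamma)}\delta_{\gamma(t)}\,dt\,\eta(d\gamma),\qquad M_0:=M|_{\{b=0\}}+\frac{|J_0|}{|b|},\qquad bM_0=J_0.\tag{4}$$

Define a joint law of $(Z,\Gamma,\tau)$ in two parts. On the first, $(\Gamma,\tau)$ has measure $\eta(d\gamma)\,dt$ on $\{0\leqslant t\leqslant T(\gamma)\}$, and $Z=\Gamma(\tau)$. On the second, $\Gamma=\dagger$, $\tau=0$, and $Z$ has measure $M_0$. By (4), the marginal law of $Z$ is $M$. We may therefore draw $(\Gamma,\tau)$ from its conditional law given the original $Z$.

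This proves (i). It also proves (iii), because the curves have law $T\eta$. In the version with $J_0=0$, we have $M_0=M|_{\{b=0\}}$, which is the last assertion.

It remains to prove (ii). By Rademacher's theorem, $\psi$ is a.s. differentiable at $Z$, hence at $\Gamma(t)$ for a.e. $t$. The function $\psi\circ\Gamma$ is absolutely continuous, so (i) gives (ii) on $\{\Gamma\ne\dagger\}$.

On $\{\Gamma=\dagger\}$ we need $\int b\cdot\nabla\psi\,dM_0=0$. This holds for $\psi\in C_c^\infty$ because $J_0$ is divergence-free. It extends to compactly supported Lipschitz $\psi$ by mollification, since $M_0\leqslant M$ has a density. For general $\psi$, apply it to $\zeta(z/r)\max\{-c,\min\{\psi(z),c\}\}$, where $\zeta$ is a smooth cutoff equal to $1$ near the origin. Let $r\to\infty$ and then $c\to\infty$. Dominated convergence applies because $|b|$ and $b\cdot\nabla\psi$ are integrable. □

**Proof of Theorem 1.** Let $Q$ be uniform on $(0,1)$ and independent of $(X,V)$. Put $Z=(X,Q)$ and
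$$b(x,q):=\big(v(x),-h(x,q)\big),\qquad h(x,q):=(1-q)S^+(x)+qS^-(x).$$
Note that $\partial_qh=-S$. For $\psi\in C_c^\infty(\mathbb R^{n+1})$, Assumption 1 applied to each $\psi(\cdot,q)$ gives
$$\mathbb E[v(X)\cdot\nabla_x\psi(Z)]=\mathbb E[S(X)\psi(Z)].$$
Integration by parts in $q$ gives
$$-\mathbb E[h(Z)\partial_q\psi(Z)]=\mathbb E\big[S^+(X)\psi(X,0)-S^-(X)\psi(X,1)\big]-\mathbb E[S(X)\psi(Z)].$$
Adding the two, we see that Lemma 1 applies with $\beta^+=\nu^+\otimes\delta_0$ and $\beta^-=\nu^-\otimes\delta_1$. Write $\Gamma(t)=(y(t),q(t))$ and define
$$\mathcal G:=\sigma(\Gamma),\qquad w:=1/T,\qquad X^-:=y(0),\qquad X^+:=y(T),$$
with $X^\pm:=0$ on $\{\Gamma=\dagger\}$.

(a) Given $X$, the variables $(Q,\Gamma,\tau)$ are independent of $V$. Hence $\mathbb E[I_\varphi\mid Z,\Gamma,\tau]=v(X)\cdot\nabla\varphi(X)$. Lemma 1(ii) with $\psi(x,q)=\varphi(x)$ yields $\mathbb E[I_\varphi\mid\mathcal G]=W_\varphi$. Jensen's inequality gives the convex order.

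(b) The first identity is Lemma 1(iii). It gives $\mathbb E[W_\varphi]=\int\varphi\,d\nu$ and
$$\mathbb E|W_\varphi|\leqslant\mathbb E\big[w|\varphi(X^+)-c|+w|\varphi(X^-)-c|\big]=\mathbb E|L_{\varphi-c}|.$$

(c) Almost every curve has $q(0)=1$, $q(T)=0$, and $0<q(t)<1$ for a.e. $t$. Along it,
$$0\leqslant-\dot q=h(y,q)\leqslant\max\{q,1-q\}\,|S(y)|.$$
Therefore, on $\{\Gamma\ne\dagger\}$,
$$T\,\mathbb E[\,|S(X)|\mid\mathcal G]=\int_0^T|S(y(t))|\,dt\geqslant\int_0^1\frac{dq}{\max\{q,1-q\}}=\log4.$$
This is the bound on $w$, which is trivial on $\{\Gamma=\dagger\}$. The moment bound follows from $|W_\varphi|\leqslant w(\sup\varphi-\inf\varphi)$ and Jensen's inequality. □

**Proof of Proposition 1.** We keep the preceding notation. Lemma 1(ii) with $\psi(x,q)=q$ gives $\mathbb E[h(Z);\Gamma=\dagger]=0$. Since $S(X)\ne0$, we have $h(Z)>0$ a.s., so $\Gamma\ne\dagger$ a.s.

Uniqueness for $\dot x=v(x)$ gives $y(\tau+t)=x_t$. The function $S$ is a.s. integrable along the curve, because $\mathbb E|S(X)|<\infty$. Put $q_t:=q(\tau+t)$, so that $q_0=Q$ and $\dot q_t=q_tS(x_t)-S^+(x_t)$. Then
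$$\frac d{dt}(\rho_tq_t)=-\rho_tS^+(x_t),\qquad\frac d{dt}\big(\rho_t(1-q_t)\big)=\rho_tS^-(x_t).$$
The function $q(\cdot)$ is nonincreasing and lies in $(0,1)$ at a.e. time. It therefore equals $1$ only at the start of the curve, and $0$ only at the end. Integrating the two identities shows that the smallest solutions of (1) are $\tau^+=T-\tau$ and $\tau^-=\tau$. □

**Proof of Proposition 2.** Put $a(X)=\mathbb E[A\mid X]$ and $b(X)=\mathbb E[B\mid X]$. For test functions, $\mathbb E[b(X)\cdot\nabla\psi(X)]=\int\psi\,(S-a)f\,dx$. Apply the second version of Lemma 1 to $Z=X$.

On $\{\Gamma=\dagger\}$ we condition on $X$. There $b(X)=0$, so the conditional expectation of $K_\varphi$ is $a(X)\varphi(X)$, which has the required form.

On $\{\Gamma\ne\dagger\}$, put $H(t):=\int_0^ta(\Gamma(s))\,ds$ and $\Lambda:=H(\tau)+\mathcal E$, where $\mathcal E$ is an independent standard exponential variable. Given $(\Gamma,\Lambda)$, the density of $\tau$ is proportional to $e^{H(t)}\mathbb 1_{\{H(t)<\Lambda\}}$. Let $s_0<s_1$ be the endpoints of the component of $\{t\in[0,T]:H(t)<\Lambda\}$ that contains $\tau$. The conditional mean of $K_\varphi$ given $(\Gamma,\tau,\Lambda)$ is $e^{-H(\tau)}(e^H\varphi\circ\Gamma)'(\tau)$. Hence
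$$\mathbb E[K_\varphi\mid\Gamma,\Lambda,s_0,s_1]=\frac{e^{H(s_1)}\varphi(\Gamma(s_1))-e^{H(s_0)}\varphi(\Gamma(s_0))}{\int_{s_0}^{s_1}e^{H(t)}\,dt}.\qquad\square$$

**Proof of Theorem 2.** (a) Carry out the construction of Theorem 1 for each parameter, using the same $X$ and independent randomizations. Fix $j$ and omit it from the notation of that construction.

On $\{\Gamma\ne\dagger\}$, draw $\tau'$ uniformly on $[0,T]$, independently of $\tau$ given $\Gamma$. Put $X':=y(\tau')$ and
$$(X^{(j)},h_j):=\begin{cases}(X^+,\,T-\tau)&\text{if }\tau'>\tau,\\(X^-,\,-\tau)&\text{otherwise.}\end{cases}$$
On $\{\Gamma=\dagger\}$, put $X'=X^{(j)}=X$ and $h_j=\infty$. Then $X'$ has the law of $X$.

Given $(\Gamma,\tau,h_j)$, the time $\tau'$ is uniform on $[\tau,T]$ or on $[0,\tau]$, according to the sign of $h_j$. Integrating along this part of the curve, and using Lemma 1(ii) on $\{\Gamma=\dagger\}$, we get
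$$D_{\varphi,j}=\mathbb E[v(X')\cdot\nabla\varphi(X')\mid\Gamma,\tau,h_j]\ \leqslant_{\rm cx}\ v(X)\cdot\nabla\varphi(X)\ \leqslant_{\rm cx}\ I_{\varphi,j}.$$

Given $(\Gamma,\tau)$, the two cases have probabilities $(T-\tau)/T$ and $\tau/T$. For bounded $\varphi$, this gives $\mathbb E[|D_{\varphi,j}|\mid\Gamma,\tau]\leqslant4w\sup|\varphi|$ and $\mathbb E[D_{\varphi,j}\mid\Gamma,\tau]=W_\varphi$. Theorem 1(b) completes the proof of (a).

(b) Choose $m-1$ coordinates uniformly at random, independently of everything else. Return $\frac k{m-1}D_{\varphi,j}$ in these coordinates and $0$ in the others. This uses $m$ runs and has the right mean. Its second moment is $\frac k{m-1}\sum_j\mathbb E[D_{\varphi,j}^2]$, so (2) follows from (a).

(c) We may assume that exactly $m\geqslant1$ runs are made. Let $g=(g_0,a)$ be standard normal in $\mathbb R\times\mathbb R^k$, and take $\varphi(x)=sg_0+a\cdot x$ with $s>0$. Then $I_\varphi=a$.

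A run at $x_i$ reveals the inner product of $g$ with $(s,x_i)$. Let $P$ be the orthogonal projection onto the span of these $m$ vectors. By induction over the runs, given the internal randomness and all answers, $g$ is normal with mean $Pg$ and covariance $\mathrm{Id}-P$.

Let $\hat a$ be the conditional mean of $a$, and let $e_0=(1,0,\dots,0)$. Then
$$\mathbb E|\hat a|^2=k-\mathbb E|a-\hat a|^2=\mathbb E\big[\mathrm{tr}P-|Pe_0|^2\big]\leqslant m-\mathbb E\Big[\frac{s^2}{s^2+|x_1|^2}\Big].$$
The law of the first point $x_1$ does not depend on $s$, so the right side tends to $m-1$ as $s\to\infty$. By (2) and the Cauchy–Schwarz inequality,
$$k^2=\big(\mathbb E[a\cdot\Delta_\varphi]\big)^2=\big(\mathbb E[\hat a\cdot\Delta_\varphi]\big)^2\leqslant Ck\,\mathbb E|\hat a|^2.$$
Letting $s\to\infty$ gives $k\leqslant C(m-1)$. □

**Proof of Theorem 3.** We first construct the dominating estimators, and then show that a reduced estimator cannot be improved.

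*Step 1: removing cancellation.* This step adapts the path decomposition of a network flow [19]. Regard a draw with $u>0$ as an edge $(x,y,r)=(U^-,U^+,1/u)$, and put $\Pi:=\mathbb E[u\,\delta_{(x,y,r)};u>0]$. The measure $\Pi$ is finite, and $r\Pi$ is the law of the edge on $\{u>0\}$. The $x$- and $y$-marginals $\pi^-,\pi^+$ of $\Pi$ satisfy $\pi^+-\pi^-=\nu$. Hence
$$\kappa:=\pi^+-\nu^+=\pi^--\nu^-\geqslant0.$$

Build a measure $\eta$ on paths as follows. Start from $\nu^-$. At a point $x$, draw an edge from $\Pi(\cdot\mid x)$. At its endpoint $y$, continue with probability $(d\kappa/d\pi^+)(y)$, and stop otherwise. Let $\Pi_i$ be the measure of the $i$-th edge.

Suppose that $\sum_{i\leqslant l}\Pi_i\leqslant\Pi$, which is true for $l=0$. Then the starting points of the first $l+1$ edges have total measure at most $\nu^-+\kappa=\pi^-$, so $\sum_{i\leqslant l+1}\Pi_i\leqslant\Pi$. By induction, $\Pi':=\sum_i\Pi_i\leqslant\Pi$, and almost every path is finite. The measure of the final points is at most $\pi^+-\kappa=\nu^+$. It has the same total mass as $\nu^-$, so it equals $\nu^+$. By telescoping, the two marginals of $\Pi-\Pi'$ coincide.

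For a path, put $R:=\sum_ir_i$. Then $\int R\,d\eta=\int r\,d\Pi'\leqslant1$. Draw a path from $R\eta$ and return
$$\Delta^*_\varphi:=\frac{\varphi(\text{final point})-\varphi(\text{initial point})}R.$$
With the remaining probability, return $0$. The weighted endpoint measures of $\Delta^*$ are $\nu^\pm$.

We recover the law of $\Delta$ by further randomization. Given a path, select its $i$-th edge with probability $r_i/R$; the selected edge has measure $r\Pi'$. On the remaining event, use $r(\Pi-\Pi')$ together with the mass of $\{u=0\}$. Given a path, the conditional mean of $\Delta_\varphi$ telescopes to $\Delta^*_\varphi$. On the remaining event it is $0$, since the marginals of $\Pi-\Pi'$ coincide. Thus $\Delta^*$ dominates $\Delta$.

*Step 2: reduction.* Suppose that $\mathbb E[u\,\delta_{U^\pm}]=\nu^\pm$. Replacing $u$ by $\bar u:=\mathbb E[u\mid U^-,U^+]$ replaces the estimator by a conditional expectation. Let $p_0:=\mathbb P(\bar u>0)$, which is positive because $\nu\ne0$. Condition the endpoints on $\{\bar u>0\}$ and use the weight $p_0\bar u$. The result is a reduced difference estimator. Multiplying it by $\varepsilon/p_0$, where $\varepsilon$ is an independent Bernoulli$(p_0)$ variable, recovers the law of the estimator with weight $\bar u$. Hence the reduced estimator is smaller in convex order whenever the original one is integrable.

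Steps 1 and 2 prove (a). Theorem 1 and Step 2 prove (c).

For (b), adjoin a point $\partial$ to $\mathbb R^n$ and set $\varphi(\partial)=c$. Take $u=|H|$, with $(U^-,U^+)=(\partial,X)$ if $H>0$ and $(X,\partial)$ otherwise. Since $\mathbb E[H]=0$, we have $\pi^+-\pi^-=\nu$, and Steps 1 and 2 apply. The measures $\nu^\pm$ do not charge $\partial$, so the resulting endpoints lie in $\mathbb R^n$.

*Step 3: rigidity.* Let $\Delta$ be reduced, and let a difference estimator $\Delta'$ with triple $(u',U'^-,U'^+)$ dominate it. We show that the two triples have the same law. Write $U=(U^-,U^+)$, $U'=(U'^-,U'^+)$ and $u=\omega(U)$. Put $E^+=\{S>0\}$ and $E^-=\{S\leqslant0\}$, and take Borel sets $A\subset E^+$ and $B\subset E^-$.

For $\varphi=\mathbb 1_A-\mathbb 1_B$,
$$\Delta_\varphi=u\big(\mathbb 1_A(U^+)+\mathbb 1_B(U^-)\big)\geqslant0,\tag{5}$$
so convex order gives $\Delta'_\varphi\geqslant0$ a.s. Let one of $A,B$ be empty, and let the other run through a countable family that separates points. It follows that $U'\in E^-\times E^+$ a.s. on $\{u'>0\}$. Thus (5) also holds for the primed triple, and its weighted endpoint measures are $\nu^\pm$.

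The convex functions $(1-x/\epsilon)^+$, with $\epsilon\downarrow0$, give $\mathbb P(\Delta'_\varphi=0)\leqslant\mathbb P(\Delta_\varphi=0)$. With $A=E^+$, this shows that $u'>0$ a.s. With general $A$ and $B$, it shows that $\mathbb P(U'\in\mathcal R)\leqslant\mathbb P(U\in\mathcal R)$ for every rectangle $\mathcal R\subset E^-\times E^+$. The complement of a rectangle is a finite disjoint union of rectangles, so $U'$ and $U$ have the same law.

Next take $\varphi=\mathbb 1_A+\mathbb 1_B$. Then
$$\mathbb E|\Delta_\varphi|=\nu^+(A)+\nu^-(B)-2\,\mathbb E[u;U\in B\times A],$$
and likewise for $\Delta'$. Hence $\mathbb E[u';U'\in\mathcal R]\geqslant\mathbb E[u;U\in\mathcal R]$ for all rectangles. The total masses agree, so equality holds and $\mathbb E[u'\mid U']=\omega(U')$.

Finally, $\varphi=\mathbb 1_{E^+}$ gives $u'\leqslant_{\rm cx}u$, and $u$ has the law of $\mathbb E[u'\mid U']$. Jensen's inequality for the strictly convex function $\sqrt{1+x^2}$ is therefore an equality, and $u'=\omega(U')$.

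This shows that reduced estimators are admissible. Conversely, an admissible estimator is dominated by a reduced one, by (a), and so dominates it. By Step 3 the two triples have the same law, so the admissible estimator is reduced. □

**Proof of Proposition 3.** For $\varphi(x)=x$, the IPA estimator is the constant $1/\theta$. The variance inequality therefore makes $u(U^+-U^-)$ constant. Apply unbiasedness to the truncations of $\varphi$ and use dominated convergence. This identifies the constant as $1/\theta$.

Conversely, suppose that $\theta u(U^+-U^-)=1$, and let $X'$ be uniform on $[U^-,U^+]$. For locally Lipschitz $\varphi$,
$$\Delta_\varphi=\theta^{-1}\,\mathbb E[\varphi'(X')\mid U^-,U^+].$$
Take $\varphi$ to be an antiderivative of $\psi\in C_c^\infty$. Unbiasedness and integration by parts give $\mathbb E[\psi(X')]=\mathbb E[\psi(X)]$. So $X'$ has the law of $X$, and Jensen's inequality finishes the proof. □

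**Proof of Proposition 4.** Put $g:=-\log(p/\max p)$, and let $\ell(\lambda)$ be the length of $\{g<\lambda\}$, with $\ell(0):=\ell(0+)$. Since $g$ is convex, $\ell$ is concave and nondecreasing. Put
$$\Lambda:=g(\xi)-\log Q,\qquad R:=\ell(\Lambda)=\xi^+-\xi^-.$$
The pair $(\xi,\Lambda)$ has density proportional to $e^{-\lambda}\mathbb 1_{\{g(x)<\lambda\}}$. Hence $\xi$ is uniform on $(\xi^-,\xi^+)$ given $\Lambda$. Also $\mathbb E[R^2]<\infty$, because $\ell$ grows at most linearly. The intervals are nested, so $R$ determines the interval, and $\widetilde W_\varphi=\mathbb E[I_\varphi\mid R]$.

Let $\mathcal A$ be conditional expectation given $R$, acting on centered square-integrable functions of $\xi$. We must show that $\mathcal K:=\mathcal A\mathcal A^*$ has norm at most $1/2$.

Given $R=r$, the variable $g(\xi)$ has the law of $\ell^{-1}(Ur)$, where $U$ is uniform on $(0,1)$ and $\ell^{-1}(s):=\inf\{\lambda\geqslant0:\ell(\lambda)\geqslant s\}$. With $\mathcal E$ an independent standard exponential variable,
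$$\mathcal KF(r)=\mathbb E\big[F\big(\ell(\ell^{-1}(Ur)+\mathcal E)\big)\big].$$
By concavity of $\ell$, the map $s\mapsto\ell(\ell^{-1}(s)+\mathcal E)$ is $1$-Lipschitz. Since $\mathbb E[U]=1/2$, we get $\mathrm{Lip}(\mathcal KF)\leqslant\mathrm{Lip}(F)/2$. For centered Lipschitz $F$ and every $j\geqslant1$, it follows that
$$\|\mathcal K^jF\|_2^2\leqslant4^{-j}\,\mathrm{Lip}(F)^2\,\mathrm{Var}(R).$$
The operator $\mathcal K$ is self-adjoint and nonnegative, so the spectral measure of $F$ is carried by $[0,1/2]$. Such $F$ are dense, and therefore $\|\mathcal K\|\leqslant1/2$.

For equality, take $p(x)=e^{-|x|}/2$ and $I_\varphi=|\xi|$. Then $\widetilde W_\varphi=\Lambda/2$ with $\Lambda\sim\mathrm{Gamma}(2,1)$, and the two variances are $1$ and $1/2$.

Now let $\xi=\mu+\sigma N$ with $N$ standard normal. Then $\xi^\pm=\mu\pm\sigma\chi$, where $\chi^2=N^2-2\log Q$ is chi-squared with three degrees of freedom. Put $F(z):=G(\theta e^{\mu+\sigma z})/(\theta\sigma)$, and let $F_{\rm o}$ be its odd part. We have $I_\varphi=F'(N)$ and $\widetilde W_\varphi=F_{\rm o}(\chi)/\chi$. The density of $\chi$ at $r$ is $r^2$ times that of $|N|$, so
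$$\mathbb E[\widetilde W_\varphi^2]=\mathbb E[F_{\rm o}(N)^2].$$

By the Gaussian Poincaré inequality, $F(N)$ is square integrable. Let $c_j$ be its coefficients in the orthonormal Hermite basis. Both estimators have mean $c_1$, and
$$\mathrm{Var}(\widetilde W_\varphi)=\sum_{j\geqslant3,\ j\text{ odd}}c_j^2\ \leqslant\ \frac13\sum_{j\geqslant2}j\,c_j^2=\frac13\,\mathrm{Var}(I_\varphi).$$
Equality holds when $F$ is the third Hermite polynomial. □
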